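\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof and a Correction of the Convergence Theorem\\
for a Total Variation Flow in Ergodic Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

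\begin{document}
\maketitle

\begin{abstract}
Motivated by harvesting games, Kalise, Oliviero and Ruiz-Balet proposed to compute ergodic mean field equilibria by minimising the highest income with a total variation penalty. Their main theorem states that, on the circle, the scheme has a continuous limit curve, and that for the pay-off $-\theta''+P\theta=f-m$ this curve converges in total variation to an equilibrium. We give a short proof, in which a single comparison principle bounds the length of the trajectory. The second assertion needs two hypotheses that are absent from the original statement. The equilibrium must be supported in the support of $P$, as happens when $P>0$. Moreover, if the highest income is measured by $\|\theta\|_{L^\infty}$ rather than $\max\theta$, we require $\int f>1$. We prove that the first hypothesis is necessary and that the second cannot be dropped.
\end{abstract}

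\tableofcontents

\section{Introduction}

Mean field games (MFGs) \cite{LL07,HMC06} describe Nash equilibria among a continuum of small players. Under suitable assumptions \cite{Car13}, the long-time behaviour of a first-order game is governed by an ergodic system. On the circle $\T=\mathbb R/\mathbb Z$ it reads
\begin{equation}\label{eq:mfg}
\begin{cases}
\lambda-\frac12|u'(x)|^2=\theta[m](x), & x\in\T,\\
-(m\,u')'=0, & x\in\T,\\
m\in\cP(\T),\quad \int_\T u\,dx=0,
\end{cases}
\end{equation}
where $\theta[m]$ is the pay-off produced by the distribution of players $m$.

Kalise, Oliviero and Ruiz-Balet \cite{KOR24} approach \eqref{eq:mfg} through a minimising movement scheme in the total variation ($\TV$) norm. Their main result \cite[Theorem 3.1]{KOR24} has two parts. First, along a sequence of vanishing time steps, the scheme converges to a continuous curve of measures. Second, for a linear pay-off, this curve converges in $\TV$ to a solution of \eqref{eq:mfg} as $t\to+\infty$.

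In this article we give a short and self-contained proof. The first part is obtained in full. The second part is false in the generality in which it is printed, and we prove it under two hypotheses, neither of which can be removed. Both hold if the coefficients of \eqref{eq:linear} below satisfy $P>0$ a.e.\ and $\int f>1$. The idea is to follow the mass of the players who earn the highest income. From some time on, each step increases this mass by at least the amount that is moved. Since it cannot exceed one, the trajectory has finite length.

\subsection{Harvesting pay-offs}

In the linear model, $\theta[m]$ is the weak solution of
\begin{equation}\label{eq:linear}
-\theta''+P(x)\theta=f(x)-m,\qquad x\in\T,
\end{equation}
where $P,f\in L^\infty(\T)$ are non-negative and neither vanishes almost everywhere. The form $a(v,w):=\int (v'w'+Pvw)\,dx$ is coercive on $H^1(\T)$. Since $H^1(\T)$ embeds compactly in $\mathscr C(\T)$, weakly convergent probability measures converge strongly in $H^{-1}(\T)$. By the Lax--Milgram theorem, $m\mapsto\theta[m]$ is therefore well defined, affine and continuous from $\cP(\T)$ to $H^1(\T)\subset\mathscr C(\T)$. Testing \eqref{eq:linear} with $1$ gives
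\begin{equation}\label{eq:mass}
\int_\T P\,\theta[m]\,dx=\int_\T f\,dx-1\qquad\text{for every }m\in\cP(\T).
\end{equation}

The first part of the theorem also concerns the non-linear model
\begin{equation}\label{eq:nonlinear}
-\theta''=f(x,\theta)-m\,\theta,\qquad x\in\T,
\end{equation}
see \cite{KMR24}. As in \cite[Section 3.4]{KOR24}, we always assume that this model is well posed, in the sense that it defines a continuous map $\cP(\T)\ni m\mapsto\theta[m]\in\mathscr C(\T)$.

\subsection{Nash equilibria}

The highest income, the set where it is earned, and the mass of the players who earn it are
\[
M(m):=\max_\T\theta[m],\qquad K(m):=\argmax_\T\theta[m],\qquad p(m):=m(K(m)).
\]

\begin{definition}
A measure $m\in\cP(\T)$ is an equilibrium if $\supp(m)\subset K(m)$, that is, if $p(m)=1$.
\end{definition}

In \eqref{eq:mfg}, $u$ is required to be a Lipschitz viscosity solution which is differentiable $m$-a.e., and the second equation holds in the sense of distributions. The measures solving \eqref{eq:mfg} are exactly the equilibria. This is the weak-KAM characterisation used in \cite{KOR24}, and on the circle it can be checked by hand.

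Indeed, a solution satisfies $m\,u'=c\,dx$ for a constant $c$. If $c\neq0$, then $u'$ has the sign of $c$ Lebesgue-a.e., against periodicity. Hence $u'=0$ and $\theta[m]=\lambda$ hold $m$-a.e., while $\theta[m]\leq\lambda$ everywhere. Conversely, given an equilibrium $m$, set $\lambda=M(m)$ and $g=\sqrt{2(\lambda-\theta[m])}$. Let $u=0$ on $K(m)$, and $u(x)=-\min\{\int_\alpha^x g,\int_x^\beta g\}$ on each component $(\alpha,\beta)$ of the complement. Then $u'=0$ on $K(m)$, and $|u'|=g$ except at one convex corner in each component, where the viscosity inequality holds. Subtracting the mean of $u$ gives a solution of \eqref{eq:mfg}.

\subsection{Notation}

The set $\cP(\T)$ of probability measures carries the weak topology, which is compact and is metrised by the Wasserstein distance $\W$. The norm $|\sigma|_\TV:=|\sigma|(\T)$ is complete and weakly lower semi-continuous. For $m,n\in\cP(\T)$ we have
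\[
\W(m,n)\leq|m-n|_\TV=2\,(m-n)_+(\T)\leq 2 .
\]
We write $m\wedge n:=m-(m-n)_+$, and ``$m\leq n$ on $A$'' refers to the restrictions of the measures to $A$. Finally, $S$ is the support of the measure $P\,dx$.

\subsection{Structure of the article}

Section~\ref{sec:flows} recalls the schemes and discusses earlier work. In Section~\ref{sec:theory} we state the results and prove them. The whole convergence proof is in Section~\ref{sec:proofs}, and it does not depend on the counterexamples of Sections~\ref{sec:example} and~\ref{sec:remarks}.

\section{Total variation flows}\label{sec:flows}

\subsection{The minimising movement schemes}

Given $m^0\in\cP(\T)$ and a time step $\eps>0$, choose
\begin{equation}\label{eq:scheme}
m^{k+1}\in\argmin_{m\in\cP(\T)}\Big\{\Phi(m)+\frac1{2\eps}|m-m^k|_\TV^2\Big\},
\qquad\text{and set}\quad m_\eps(t):=m^{\lfloor t/\eps\rfloor}.
\end{equation}
The eikonal-based scheme and the best response scheme of \cite{KOR24} correspond, respectively, to
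\[
\Phi_\infty(m):=\|\theta[m]\|_{L^\infty(\T)}\qquad\text{and}\qquad
\Phi_{\mathrm{BR}}(m):=\Phi_\infty(m)-\min_{\supp(m)}\theta[m].
\]
In \cite[Theorem 3.14]{KOR24}, $\Phi_\infty$ is identified with the highest income $M$. The two may differ, because solutions of \eqref{eq:linear} can be negative. We therefore treat both $\Phi=M$ and $\Phi=\Phi_\infty$.

\subsection{Comparison with earlier approaches}

The only earlier argument we know of is the one in \cite{KOR24}. Its key statement, Lemma 3.16 there, is that the mass added in one step lies in $K(m^{k+1})$. This is approached through Danskin's theorem, an $L^p$ relaxation, an adjoint state and a limit $p\to\infty$. A descent lemma is then applied to the limit points of the trajectory. Only weak compactness is available at that stage, so the argument does not yield convergence in $\TV$.

We keep that key statement and the plateau formula for equilibria of \cite[Section 1.2]{KOR24}, and prove both directly. No derivative of $\Phi$, relaxation or adjoint state is needed. What we add is that the sets $K(m^k)$ are eventually nested, together with the resulting bound on the length. A widening plateau already appears in the explicit example of \cite[Section 3.2]{KOR24}, which builds on \cite{KMR24}.

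Our tools are classical. The first step of Lemma~\ref{lem:comparison} is a form of the domination principle of potential theory \cite[Theorem II.3.2]{ST97}, proved by Stampacchia's truncation. The energy minimisation in Lemma~\ref{lem:response} is the Gauss--Frostman construction of equilibrium measures, see \cite[Theorem I.1.3]{ST97} and \cite{Roo13}. The growth of their supports with the mass \cite{BR99} is an analogue of our nested sets. The compactness argument is the standard one for minimising movements \cite{AGS05}, and appears for an $L^1$ penalty in \cite[Theorem 2.3]{CN24}. The weights $2/(k+2)$ come from the Frank--Wolfe method \cite{FW56}, which is applied to potential MFGs in \cite{LP22}. None of these results is used as a black box.

\section{Theoretical framework}\label{sec:theory}

\subsection{Main results}

The linear model has exactly one equilibrium $m^*$, as we show in Lemma~\ref{lem:response}. We set $\lambda:=M(m^*)$ and consider the condition
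\begin{equation}\label{eq:H}
\supp(m^*)\subset S. \tag{H}
\end{equation}
It is automatic if $P>0$ a.e., since then $S=\T$.

\begin{theorem}\label{thm:main}
Let $m^0\in\cP(\T)$ be arbitrary.
\begin{enumerate}
\item Let $\theta$ be given by \eqref{eq:linear} or by a well-posed model \eqref{eq:nonlinear}, and let $\Phi\in\{M,\Phi_\infty,\Phi_{\mathrm{BR}}\}$. Then the minimisers in \eqref{eq:scheme} exist. However they are chosen, there are a sequence $\eps_l\to0$ and a curve $m:[0,+\infty)\to\cP(\T)$, $\frac12$-H\"older continuous in $\TV$, such that
\[
\W(m_{\eps_l}(t),m(t))\to0\quad\text{as }l\to+\infty,\quad\text{locally uniformly in }t\geq0 .
\]
\item Let $\theta$ be given by \eqref{eq:linear} and assume \eqref{eq:H}. Suppose that $\Phi=M$, or that $\Phi=\Phi_\infty$ and $\int f>1$. Then every such limit curve satisfies $0\leq\Phi(m(t))-\lambda\leq8/t$ for $t>0$, and converges to the solution $m^*$ of \eqref{eq:mfg}:
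\[
|m(t)-m^*|_\TV\to0\quad\text{as }t\to+\infty .
\]
\end{enumerate}
\end{theorem}

The case $\Phi=\Phi_{\mathrm{BR}}$ of the first part is \cite[Theorem 3.2]{KOR24}. The condition $\int f>1$ amounts to $\lambda>0$, a positivity which is taken for granted in \cite[Section 1.2]{KOR24}. The next result shows that the second part fails if either hypothesis is removed.

\begin{proposition}\label{prop:sharp}
Let $\theta$ be given by \eqref{eq:linear}.
\begin{enumerate}
\item Suppose that $\Phi=M$, or that $\Phi=\Phi_\infty$ and $\int f>1$. If \eqref{eq:H} fails, there is $m^0\neq m^*$ such that $m^k=m^0$ for all $k$ and $\eps$.
\item Let $\Phi=\Phi_\infty$, $P\equiv1$, $f\equiv\frac12$ and $m^0=\delta_0$. Then \eqref{eq:H} holds, but every limit curve satisfies $|m(t)-m^*|_\TV=2$ for all $t\geq0$.
\end{enumerate}
\end{proposition}

\subsection{An illustrative example}\label{sec:example}

The need for \eqref{eq:H} is visible with a smooth initial density. Let $P=\mathbf 1_{[0,1/2]}$ and $f=1+P$, so that $m^*=dx$ and $\theta[m^*]\equiv1$. Take a non-zero $w\in\mathscr C_c^\infty((\frac12,1))$ with $-1\leq w\leq0$ and $w''\geq-1$. The probability measure $m^0=(1+w'')\,dx$ has pay-off $1+w$, so $\Phi_\infty(m^0)=M(m^0)=1$. On the other hand, \eqref{eq:mass} gives $\Phi_\infty\geq M\geq1$ on all of $\cP(\T)$. Thus $m^0$ minimises both functionals and the scheme never leaves it, although it is not the equilibrium.

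\subsection{Proofs}\label{sec:proofs}

We use three lemmas, all for the linear model. The first identifies any measure on its own set of best positions.

\begin{lemma}\label{lem:plateau}
Every $m\in\cP(\T)$ satisfies $m=(f-M(m)P)\,dx$ on $K(m)$.
\end{lemma}

\begin{proof}
Write $\theta=\theta[m]$ and $K=K(m)$. Since $\sigma:=\theta''=m-(f-P\theta)\,dx$ is a finite measure, $\theta$ has one-sided derivatives. At $x\in K$ we have $\theta'(x^-)\geq0\geq\theta'(x^+)$, while $\theta'(x^+)-\theta'(x^-)=m(\{x\})\geq0$. So both derivatives vanish, and $\sigma$ gives zero mass to every arc, open or closed, with end points in $K$. If a closed arc $I$ meets $K$, then $I\cap K$ is such an arc with at most countably many disjoint such arcs removed. Hence $\sigma(I\cap K)=0$ for all $I$, that is, $\sigma=0$ on $K$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $m,n\in\cP(\T)$ satisfy $m\leq n$ on $\T\setminus K(m)$. Then
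\[
M(m)\leq M(n),\qquad K(n)\subset K(m),\qquad n\leq m\ \text{ on }K(n),
\]
and
\begin{equation}\label{eq:key}
|m-n|_\TV\leq2\big(p(m)-p(n)\big).
\end{equation}
If moreover $M(m)=M(n)$, then $K(m)\cap S\subset K(n)$.
\end{lemma}

\begin{proof}
Set $z=\theta[n]-\theta[m]$, $c=M(n)-M(m)$ and $\psi(r)=(r-c)_+$. Then $-z''+Pz=m-n$ and $\int Pz\,dx=0$, and $\psi(z)$ vanishes on $K(m)$. Testing with $\psi(z)$ gives
\[
\int_\T|\psi(z)'|^2\,dx+\int_\T Pz\,\big(\psi(z)-\psi(0)\big)\,dx=\int_\T\psi(z)\,d(m-n)\leq0 .
\]
Both integrands on the left are non-negative, as $\psi$ is non-decreasing. So $\psi(z)$ is constant, hence zero, which means that $z\leq c$ on $\T$.

Since $\int Pz\,dx=0$, we get $c\geq0$. If $c=0$, we also get $z=0$ on $S$, which proves the last assertion. For $x\in K(n)$ we have $\theta[m](x)\geq M(n)-c=M(m)$, so $K(n)\subset K(m)$. Lemma~\ref{lem:plateau} now gives $m-n=cP\,dx\geq0$ on $K(n)$. Therefore
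\[
(m-n)_+(\T)\leq(m-n)(K(n))+m\big(K(m)\setminus K(n)\big)=p(m)-p(n).\qedhere
\]
\end{proof}

Next, we freeze a part $\nu$ of the population and let the other players reach an equilibrium.

\begin{lemma}\label{lem:response}
Let $\nu\geq0$ be a measure with $\nu(\T)\leq1$, and let $\cP_\nu:=\{m\in\cP(\T):m\geq\nu\}$.
\begin{enumerate}
\item $M$ has a minimiser $\bar m$ on $\cP_\nu$ such that $\bar m=\nu$ on $\T\setminus K(\bar m)$. For $\nu=0$, it is the unique equilibrium $m^*$.
\item If \eqref{eq:H} holds, $M$ has no other minimiser on $\cP_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\bar m$ minimise the continuous energy $a(\theta[m],\theta[m])$ on the compact convex set $\cP_\nu$. Differentiating along the segment towards $m\in\cP_\nu$, we find
\[
0\leq a\big(\theta[\bar m],\theta[m]-\theta[\bar m]\big)=\int_\T\theta[\bar m]\,d(\bar m-m).
\]
The choice $m=\nu+(1-\nu(\T))\delta_x$ with $x\in K(\bar m)$ shows that $\bar m-\nu$ is concentrated on $K(\bar m)$. Hence Lemma~\ref{lem:comparison} applies to the pair $(\bar m,m)$ for every $m\in\cP_\nu$, and $M(\bar m)\leq M(m)$. For $\nu=0$ we have $p(\bar m)=1$, and by \eqref{eq:key} no other measure has this property.

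2. Lemma~\ref{lem:comparison} for the pair $(m^*,\bar m)$ gives $\bar m\leq m^*$ on $K(\bar m)$. By \eqref{eq:H}, it follows that $p(\bar m)=\bar m(K(\bar m)\cap S)$. If $m\in\cP_\nu$ and $M(m)=M(\bar m)$, then $K(\bar m)\cap S\subset K(m)$, and $m=\bar m$ on $K(\bar m)\cap S$ by Lemma~\ref{lem:plateau}. Thus $p(m)\geq p(\bar m)$, and \eqref{eq:key} gives $m=\bar m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 proves the first statement, and Steps 2--4 prove the second.

\medskip\noindent\textbf{Step 1: The limit curve.}
The three functionals are bounded, and $M$ and $\Phi_\infty$ are continuous. If $m_j\rightharpoonup m$, each point of $\supp(m)$ is a limit of points of $\supp(m_j)$, so $\Phi_{\mathrm{BR}}$ is lower semi-continuous. Hence the minimisers in \eqref{eq:scheme} exist. Using $m^k$ as a competitor and summing, we get $\sum_k|m^{k+1}-m^k|^2_\TV\leq C\eps$ with $C=2(\Phi(m^0)-\inf\Phi)$. By the Cauchy--Schwarz inequality,
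\begin{equation}\label{eq:holder}
|m_\eps(t)-m_\eps(s)|_\TV^2\leq C\,(|t-s|+\eps).
\end{equation}
Choose $\eps_l\to0$ such that $m_{\eps_l}(t)$ converges weakly for every rational $t\geq0$. By \eqref{eq:holder}, it then converges in $\W$ for every $t\geq0$, locally uniformly. By lower semi-continuity, the limit satisfies $|m(t)-m(s)|_\TV^2\leq C|t-s|$.

\medskip\noindent\textbf{Step 2: Reduction to the highest income.}
We claim that there is $\delta>0$ such that
\begin{equation}\label{eq:same}
M(m)\leq\lambda+\delta\quad\Longrightarrow\quad\Phi(m)=M(m).
\end{equation}
Only the case $\Phi=\Phi_\infty$, $\int f>1$ needs a proof. Here $\lambda>0$ by \eqref{eq:mass}, so $v:=\max\{-\theta[m^*],0\}$ vanishes on $\supp(m^*)$. Testing \eqref{eq:linear} with $v$ gives $-a(v,v)=\int fv\,dx\geq0$, whence $\theta[m^*]\geq0$. The compact set $\{m:-\min\theta[m]\geq M(m)\}$ therefore does not contain $m^*$, the only minimiser of $M$. So $M>\lambda+\delta$ on this set for some $\delta>0$, which proves \eqref{eq:same}. Since $\Phi\geq M$, we also see that $m^*$ is the only minimiser of $\Phi$, with value $\lambda$.

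\medskip\noindent\textbf{Step 3: Decay of the functional.}
Let $e_k=\Phi(m^k)-\lambda$. As $\Phi$ is convex, the competitor $(1-s)m^k+sm^*$ gives $e_{k+1}\leq(1-s)e_k+2s^2/\eps$ for $s\in[0,1]$. Taking $s=2/(k+2)$, we obtain $(k+1)(k+2)e_{k+1}\leq k(k+1)e_k+8/\eps$. Summation yields
\begin{equation}\label{eq:rate}
e_k\leq\frac{8}{(k+1)\eps}\qquad\text{for }k\geq1,
\end{equation}
and in the limit $\Phi(m(t))-\lambda\leq8/t$.

\medskip\noindent\textbf{Step 4: Finite length.}
Let $t_0=8/\delta$ and $k\geq\lfloor t_0/\eps\rfloor$. Take $\bar m$ from Lemma~\ref{lem:response} with $\nu=m^k\wedge m^{k+1}$. Then
\[
|\bar m-m^k|_\TV\leq2(1-\nu(\T))=|m^{k+1}-m^k|_\TV ,
\]
so the minimality of $m^{k+1}$ forces $\Phi(m^{k+1})\leq\Phi(\bar m)$. Moreover, $M(\bar m)\leq M(m^{k+1})\leq\lambda+\delta$ by \eqref{eq:rate}, so $\Phi=M$ at both measures. Thus $m^{k+1}$ minimises $M$ on $\cP_\nu$, and $m^{k+1}=\bar m$. In particular $m^{k+1}=\nu\leq m^k$ outside $K(m^{k+1})$, and \eqref{eq:key} gives
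\[
|m^{k+1}-m^k|_\TV\leq2\big(p(m^{k+1})-p(m^k)\big).
\]
The right-hand side telescopes and $0\leq p\leq1$. By lower semi-continuity,
\[
\sum_{i=1}^{N-1}|m(t_{i+1})-m(t_i)|_\TV\leq2\qquad\text{whenever }t_0\leq t_1<\dots<t_N .
\]
Hence $m(t)$ is Cauchy in $\TV$ as $t\to+\infty$. Its limit minimises $\Phi$ by Step 3, so it equals $m^*$.
\end{proof}

\subsection{Remarks and extensions}\label{sec:remarks}

\begin{enumerate}
\item \textbf{Fixed time step.} Under the hypotheses of Theorem~\ref{thm:main}(2), Steps 3 and 4 also show that $m^k\to m^*$ in $\TV$ for each fixed $\eps>0$. For $\Phi=M$, Step 4 applies from $k=0$, so the whole trajectory has length at most $2$.

\item \textbf{Scarce resources.} Let $\int f\leq1$, and put $c=(\int f-1)/\int P\leq0$. The probability measure $(f-cP)\,dx$ has constant pay-off $c$, so it is $m^*$ and $\lambda=c$. Under \eqref{eq:H}, the flow of $\Phi_\infty$ still converges to $m^*$ in $\W$. Indeed, by \eqref{eq:mass}, $m^*$ minimises $\Phi_\infty$, and any minimiser $m$ has $\theta[m]=\lambda$ on $S$. Outside $S$, \eqref{eq:H} forces $f=0$ a.e., so $\theta[m]$ is convex there. Hence $M(m)=\lambda$ and $m=m^*$. Step 3, with $|\lambda|$ in place of $\lambda$, and compactness give the claim.
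\end{enumerate}

It remains to show that the hypotheses of Theorem~\ref{thm:main}(2) cannot be removed.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(1)]
Take an open arc $J\subset\T\setminus S$ with $m^*(J)>0$. Let $b\in J$ be the barycentre of $m^*|_J$, and $\sigma=m^*(J)\delta_b-m^*|_J$. This measure is not zero, since $m^*$ has no atoms by Lemma~\ref{lem:plateau}. Define $w(x)=\int_J(x-y)_+\,d\sigma(y)$ on $J$, and $w=0$ elsewhere. Then $w''=\sigma$, $Pw=0$, and $w\leq0$ by Jensen's inequality.

For $0<s\leq1$, the probability measure $m^0=m^*+s\sigma$ has pay-off $\theta[m^*]+sw\leq\lambda$, so it minimises $M$. If $\int f>1$, then $\lambda>0$ and $\theta[m^*]\geq0$, as shown in Step 2 without using \eqref{eq:H}. For small $s$, the measure $m^0$ then minimises $\Phi_\infty$ too. The scheme never leaves a minimiser of $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(2)]
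Here $m^*=dx$, so it suffices to show that $m(t)$ always has finite support. Let $Lv=-v''+v$ and $U_\sigma:=L^{-1}\sigma=G*\sigma$, where $G(x)=\cosh(x-\frac12)/(2\sinh\frac12)$ on $[0,1]$. We have $|G'|\leq\frac12$ and $G>\frac12$. In particular, $\Phi(m)=\max U_m-\frac12$.

\medskip\noindent\textbf{Claim.} \emph{Suppose that $n=m(t_0)$ has finite support. Let $A=\argmax U_n$, and let $B$ be the set of midpoints of the longest components of $\T\setminus A$. Then $A\subset\supp(n)$ and, for all small $\tau>0$,}
\[
A\subset\argmax U_{m(t_0+\tau)},\qquad\supp(m(t_0+\tau))\subset\supp(n)\cup B .
\]

\noindent\textbf{Step 1: A lower bound.}
The function $U_n$ is strictly convex between the atoms of $n$. So $A\subset\supp(n)$, and $U_n'(x^-)>0>U_n'(x^+)$ for $x\in A$. Let $\varphi$ be a positive constant on $A$ and solve $L\varphi=0$ elsewhere. On each component of $\T\setminus A$ it is a hyperbolic cosine centred at the midpoint. Hence $\argmax\varphi=A$ and $\argmin\varphi=B$, and $\rho:=L\varphi$ is a positive measure with support $A$. Normalise it so that $\rho\in\cP(\T)$, and let $\kappa=\frac12(\max\varphi-\min\varphi)$. For every $m\in\cP(\T)$,
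\begin{equation}\label{eq:lower}
\Phi(m)-\Phi(n)\geq\int(U_m-U_n)\,d\rho=\int\varphi\,d(m-n)\geq-\kappa\,|m-n|_\TV .
\end{equation}
Equality throughout requires that $A\subset\argmax U_m$ and that $(m-n)_+$ be concentrated on $B$. The claim thus follows if we prove equality for $m=m(t_0+\tau)$.

\medskip\noindent\textbf{Step 2: The scheme attains the bound.}
Fix $b\in B$. Let $w\geq0$ be the Dirichlet Green function of $L$ with pole $b$ on the component of $\T\setminus A$ containing $b$, extended by zero. Then $Lw=\delta_b-\beta$, where $\beta\geq0$ is supported in $A$ and $\beta(\T)=1-\int w<1$. Set $\nu=\beta+(1-\beta(\T))\rho$ and $h=\frac12(\delta_b-\nu)$. The function $U_h$ is constant on $A$, with value $\int U_h\,d\rho=\int\varphi\,dh=-\kappa$.

For small $\tau$ and $t\in[t_0,t_0+\tau]$, the measure $m(t)$ is close to $n$ in $\TV$, so $U_{m(t)}$ is close to $U_n$ in $W^{1,\infty}$. Because of the strict corners of $U_n$, we have $\argmax U_{m(t)}\subset A$. Moreover, $m(t)$ gives mass at least some $c>0$ to each point of $A$.

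Fix a small $\eta>0$ and let $\eps=\eps_l$ with $l$ large. By uniform convergence, each iterate $m^k=m_\eps(t)$ with $t\in[t_0,t_0+\tau]$ has mass at least $c/2$ within distance $\eta$ of each point of $A$. Outside these neighbourhoods, $U_{m^k}\leq\max U_{m^k}-c_\eta$, with $c_\eta>0$ independent of $k$ and $l$. Define $h_k$ by replacing each Dirac mass of $\nu$ in $h$ with the normalised restriction of $m^k$ to the corresponding neighbourhood. Then $U_{h_k}\leq-\kappa+\eta$ on the neighbourhoods. For large $l$, the competitor $m^k+\eps\kappa h_k$ belongs to $\cP(\T)$ and gives
\[
\Phi(m^{k+1})+\frac1{2\eps}|m^{k+1}-m^k|_\TV^2\leq\Phi(m^k)-\eps\kappa(\kappa-\eta)+\frac{\eps\kappa^2}{2}.
\]
Sum over $k$, apply the Cauchy--Schwarz inequality, and let $l\to\infty$ and then $\eta\to0$. With $D=|m(t_0+\tau)-n|_\TV$, we obtain
\[
\Phi(m(t_0+\tau))-\Phi(n)\leq-\frac{D^2}{2\tau}-\frac{\tau\kappa^2}{2}\leq-\kappa D .
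\]
So equality holds in \eqref{eq:lower}, and the claim is proved.

\medskip\noindent\textbf{Step 3: Dyadic induction.}
Let $\mu_j$ be the uniform probability measure on $\Gamma_j=2^{-j}\mathbb Z/\mathbb Z$. It belongs to the closed set
\[
\Sigma_j=\{n\in\cP(\T):\ \supp(n)\subset\Gamma_{j+1},\ \Gamma_j\subset\argmax U_n\}.
\]
Suppose that $n=m(t_0)\in\Sigma_j$, so that $\Gamma_j\subset A\subset\Gamma_{j+1}$. If $A=\Gamma_{j+1}$, then $U_n$ is $2^{-j-1}$-periodic and $n=\mu_{j+1}$. Otherwise $B\subset\Gamma_{j+1}$, and by the claim the curve stays in $\Sigma_j$ for a further positive time. Hence the curve, which starts at $\mu_0$, remains in $\Sigma_j$ until it reaches $\mu_{j+1}\in\Sigma_{j+1}$, if it ever does. Since $|\mu_{j+1}-\mu_j|_\TV=1$, the H\"older bound prevents these hitting times from accumulating. Therefore $m(t)$ has finite support for every $t$.
\end{proof}

\section{Conclusions and future perspectives}

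For the linear model on the circle, the flow of the highest income $M$ converges in $\TV$ to the equilibrium from every initial measure if and only if \eqref{eq:H} holds. The same is true for $\Phi_\infty$ when $\int f>1$. When $\int f\leq1$ and \eqref{eq:H} holds, the flow of $\Phi_\infty$ converges weakly but may fail to converge in $\TV$, and we have not classified the data for which it fails. Our argument gives no rate in $\TV$. It also leaves open the long-time behaviour of the best response scheme and of the non-linear model, on which the theorems of \cite{KOR24} make no claim.

\begin{thebibliography}{KMR24}

\bibitem[AGS05]{AGS05} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem[BR99]{BR99} V.~S. Buyarov and E.~A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.}, 190(6):791--802, 1999.

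\bibitem[Car13]{Car13} P.~Cardaliaguet. Long time average of first order mean field games and weak KAM theory. \emph{Dyn. Games Appl.}, 3:473--488, 2013.

\bibitem[CN24]{CN24} A.~Chambolle and M.~Novaga. $L^1$-gradient flow of convex functionals. \emph{SIAM J. Math. Anal.}, 56(5):5747--5781, 2024. Numbering as in arXiv:2302.12786.

\bibitem[FW56]{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem[HMC06]{HMC06} M.~Huang, R.~P. Malham\'e and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6(3):221--252, 2006.

\bibitem[KMR24]{KMR24} Z.~Kobeissi, I.~Mazari-Fouquer and D.~Ruiz-Balet. Mean-field games for harvesting problems: Uniqueness, long-time behaviour and weak KAM theory. arXiv:2406.06057, 2024.

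\bibitem[KOR24]{KOR24} D.~Kalise, A.~Oliviero and D.~Ruiz-Balet. A total variation flow scheme for ergodic mean field games. arXiv:2411.07331, 2024. Numbering as in the revised version; Theorems 3.1 and 3.2 are Theorem 2.2 and Proposition 2.4 in the version of November 2024.

\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem[LP22]{LP22} P.~Lavigne and L.~Pfeiffer. Generalized conditional gradient and learning in potential mean field games. arXiv:2209.12772, 2022.

\bibitem[Roo13]{Roo13} J.~Roos. Equilibrium measures and partial balayage. arXiv:1309.5252, 2013.

\bibitem[ST97]{ST97} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\end{thebibliography}

\end{document}
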